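\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }%
  {\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tS}{\widetilde{\Sigma}}

\title{\bf Optimal harvesting with irreversible investment:\\
A short proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\Large\bf Summary}
\medskip\noindent
Baumeister and Leit\~ao described the optimal trajectories of the fishery
model of Clark, Clarke and Munro by means of five regions of the phase
plane. We give a short, self-contained proof of their theorem under their
hypotheses (V1)--(V6) on the data. The order of the arcs of an optimal
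process is found first, without reference to any region. The switching
curves are then located by one comparison lemma: a larger biomass path has
larger switch variables. The original proof assumes in addition that the
jump curve is a graph over the whole relevant interval. Here it is shown to
be the graph of a continuous function, and that assumption is not needed.

\section{Introduction}

\subsection{The fishery model}

In the model of Clark, Clarke and Munro \cite{CCM} a single owner harvests a
stock of biomass $x$ with natural growth rate $F(x)$. The owner holds a
capital $K$ and employs a fraction $u\in[0,1]$ of it. The effort $E=uK$
costs $cE$ and yields a catch $Ex$, which is sold at the price $p$. Capital
wears out at the rate $\gamma$. It can be bought at the price $r$, gradually
or in lumps, but it cannot be sold. Payments are discounted at the rate
$\delta$.

\subsection{The control problem}

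Let $\Omega:=(0,\bar x]\times(0,\infty)$, where $\bar x$ is the carrying
capacity, and let $(x_0,K_0)\in\Omega$. The controls are a measurable
function $u:[0,\infty)\to[0,1]$ and a locally finite Borel measure
$\mu\ge0$ on $[0,\infty)$. The problem reads
\[
\left\{\begin{array}{l}
\displaystyle\text{Minimize }\ J:=r\int_{[0,\infty)}e^{-\delta t}\mu(dt)
 +\int_0^\infty e^{-\delta t}(c-px)\,uK\,dt\quad\text{subject to}\\[2.5ex]
\quad x'=F(x)-uKx,\quad x(0)=x_0,\\[1ex]
\displaystyle\quad K(t)=K_0-\gamma\int_0^tK(s)\,ds+\mu([0,t]).
\end{array}\right.
\]
The state stays in $\Omega$. The function $K$ is right continuous and starts
from $K_{0,+}:=K_0+\mu(\{0\})$. Statements about $u$ are meant almost
everywhere.

Put $\kappa:=\delta+\gamma$, $r':=r\kappa$, $c_*:=c+r'$, and
\[
f(x):=\frac{F(x)}x,\qquad g:=\delta-F'+f,\qquad
\psi:=(px-c)\,g-pF,\qquad \psi_*:=\psi-r'g .
\]
The functions $g,\psi,\psi_*$ are those of \cite{BL}, and so are the
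following hypotheses, which are in force throughout.
\begin{itemize}
\item[(V1)] $F\in C^2[0,\infty)\cap C^3(0,\bar x)$, $F(0)=F(\bar x)=0$,
 $F>0$ on $(0,\bar x)$, $F''<0$ on $[0,\bar x]$.
\item[(V2)] $\delta,r,c,\gamma>0$.
\item[(V3)] $c_*<p\bar x$.
\item[(V4)] In $(0,\bar x)$ the functions $\psi$ and $\psi_*$ have one zero
 each, denoted by $\tx$ and $x^*$. Each is negative to the left of its zero
 and positive to the right.
\item[(V5)] $\psi'>0$ on $(0,\tx)$ and $\psi_*'>0$ on $(\tx,\bar x)$.
\item[(V6)] $g'>0$ on $(0,\bar x)$.
\end{itemize}
All these functions extend continuously to $[0,\bar x]$, with $g(0)=\delta$,
$\psi(0)=-c\delta$ and $\psi(\bar x)>\psi_*(\bar x)>0$. By concavity, $f$ is
strictly decreasing and $g\ge\delta$. Hence $\tx<x^*$ and
$\tK:=f(\tx)>K^*:=f(x^*)>0$.

\subsection{Earlier approaches}

The policy described below is due to Clark, Clarke and Munro \cite{CCM}, who
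argued by verification. Baumeister and Leit\~ao \cite{BL} regarded that
argument as incomplete and derived the policy from the maximum principle.
Their main result, \cite[Theorem~27]{BL}, is the one proved here; we know of
no later proof of it. Their proof uses twenty-two preparatory statements,
followed by a case analysis of the initial adjoint values in each region.
The switching curves are obtained from variational equations and the
implicit function theorem. For the jump curve $\Sigma_s$ this gives a graph
only near $(x^*,K^*)$, and the global property is assumed (the condition
$x_s=\bar x$ in \cite[Section~4]{BL}). The theorem is formulated for the
case in which $\Sigma_s$ misses a second curve $\Gamma_3$.

We use no result of \cite{BL}, but we take from there the switch variables
$z,\la$, the curves, and the observations that make up
Lemmas~\ref{l:contact} and~\ref{l:sign} (compare Lemmas~4 and~8 and the
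proof of Theorem~27(e) in \cite{BL}). Some other ingredients are classical.
Most rapid approach paths were studied by Spence and Starrett \cite{SS}, and
integral formulas for adjoint variables on an infinite horizon by Aseev and
Kryazhimskii \cite{AK}. In the theory of irreversible investment it is
standard to compare the discounted marginal profit of capital with its
price, and to find the investment boundary by monotonicity; see Arrow
\cite{Ar}, Riedel and Su \cite{RS} and Ferrari \cite{Fe}. There the
monotonicity comes from a concave profit function. Here capital also acts on
the stock, and Lemma~\ref{l:comp} takes the place of concavity.

\subsection{Plan of the paper}

Section~\ref{s:nec} determines the order of the arcs of an optimal process,
for all initial states at once. The main tool is the remark that the biomass
has no local maximum while one fishes at full effort and does not invest.
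Section~\ref{s:curves} proves the comparison lemma and obtains both
switching curves as level sets of monotone functions. In Section~\ref{s:opt}
the main result, Theorem~\ref{t:main}, is read off. It covers both relative
positions of $\Sigma_s$ and $\Gamma_3$.

As in \cite{BL}, the theorem concerns an optimal process given together with
adjoint variables. The Appendix, which the proof does not use, shows
directly that every optimal process has such variables. The existence of
optimal processes is not discussed.

\subsection{Interpretation of the result}

An optimal process has at most four phases. If the stock is large and the
fleet small, the owner begins with a lump investment. Next, the stock may be
steered as fast as possible towards $\tx$, by a moratorium or by full
effort, and held there if it arrives; this lasts until the state meets a
curve $\Sigma_0$. Then the whole fleet fishes until the stock rises to
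$x^*$. At that moment the capital is brought up to $K^*$, and from then on
only depreciation is replaced.

\section{Necessary conditions}\label{s:nec}

Locally absolutely continuous functions $z,\la$ on $[0,\infty)$ are called
\emph{adjoint variables} of a process $(x,K,u,\mu)$ if
\begin{gather}
z'=g(x)z-\psi(x),\qquad \la'=\kappa\la-zu,\qquad
zu=z^+:=\max\{z,0\}\quad\text{a.e.},\label{e:adj}\\
\la\le r\ \text{ on }[0,\infty),\qquad \la=r\quad\mu\text{-a.e.}
\label{e:R}
\end{gather}
Since $K>0$, these are the conditions at the beginning of
\cite[Section~3]{BL}. No condition at infinity is imposed. We write
$z_0:=z(0)$ and $\la_0:=\la(0)$. Both functions are $C^1$, we have $u=1$
where $z>0$ and $u=0$ where $z<0$, and
\begin{equation}\label{e:second}
\la(t)=r,\ \ z(t)=r'\quad\Longrightarrow\quad
\la'(t)=0,\ \ \la''(t)=\psi_*(x(t)).
\end{equation}

Two facts about the state equation will be used repeatedly.
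\begin{itemize}
\item[(E)] If $\mu=0$ from some time on, then $K\to0$ and $x(t)>x^*$ for all
 large $t$. Indeed, $(\log x)'\ge K^*-K$ whenever $x\le x^*$.
\item[(M)] On an interval where $u=1$ and $\mu=0$ we have
 $x''=\gamma Kx>0$ at every zero of $x'$. So once $x'\ge0$, it is positive
 for the rest of the interval. In particular $x$ has no interior local
 maximum there.
\end{itemize}
From here to the end of Section~\ref{s:opt}, $(x,K,u,\mu)$ is an optimal
process with adjoint variables $z,\la$.

\begin{lemma}\label{l:contact}
The set $C:=\{t>0\mid\la(t)=r\}$ is unbounded. On $C$ we have $z=r'$ and
$x\le x^*$.
\end{lemma}
\begin{proof}
A point of $C$ is an interior maximum of $\la$. Thus $\la'=0$ there, which
means $z=r'$, and \eqref{e:second} gives $\psi_*(x)\le0$.

If $C$ is bounded, then (E) applies. For large $t$, the cost incurred from
time $t$ on, discounted to $t$, is at least $-p\bar xK(t)/\kappa$, and this
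tends to $0$. One could instead raise the capital to $K^*$ at time $t$, keep
it there, and take $u=1$. The stock would stay above $x^*$, and the cost
would be at most
\[
rK^*+(r\gamma+c-px^*)K^*/\delta=-(px^*-c_*)K^*/\delta .
\]
This constant is negative, because $(px^*-c_*)g(x^*)=pF(x^*)$. For large $t$
we have a contradiction to optimality.
\end{proof}

\begin{lemma}\label{l:sign}
If $x(t)\ge\tx$, then $z(t)\ge0$. If $x(t)>\tx$, then $z(t)>0$.
\end{lemma}
\begin{proof}
Suppose $x(t)\ge\tx$ and $z(t)<0$. As long as $z<0$ we have $u=0$, so $x$
does not decrease and $z'=g(x)z-\psi(x)<0$. Hence $z$ remains negative,
contrary to Lemma~\ref{l:contact}. If $x(t)>\tx$ and $z(t)=0$, then
$z'(t)<0$, and the excluded situation arises just after $t$.
\end{proof}

\begin{lemma}\label{l:tau}
If $x(t_0)\le x^*$, then $x\le x^*$ on $[t_0,\infty)$. With $\tau:=\inf C$
we have $\mu=0$ on $(0,\tau)$ and $(x,K,z,\la)\equiv(x^*,K^*,r',r)$ on
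$[\tau,\infty)$.
\end{lemma}
\begin{proof}
Let $t_1\in C$, $t_1>t_0$. If the maximum of $x$ on $[t_0,t_1]$ exceeded
$x^*$, it would be attained in the interior. Near that point $\mu=0$ by
Lemma~\ref{l:contact} and $u=1$ by Lemma~\ref{l:sign}, which contradicts
(M). Since $C$ is unbounded, the first claim follows.

Now let $t_0\in C$ and $G(t):=\int_0^tg(x)\,ds$. On $[t_0,\infty)$,
\[
\big(e^{-G}(z-r')\big)'=-e^{-G}\psi_*(x)\ge0 .
\]
The function $e^{-G}(z-r')$ vanishes at $t_0$ and at arbitrarily late times,
so it vanishes on $[t_0,\infty)$. There we get $z=r'$, $x=x^*$, $\la=r$,
$u=1$, and hence $K=K^*$. By right continuity this extends to
$[\tau,\infty)$. Finally, $\mu=0$ on $(0,\tau)$ by \eqref{e:R}.
\end{proof}

In particular, either $z>0$ everywhere, or $z$ has a last zero
$\sigma\in[0,\tau)$ and is positive after it.

\begin{lemma}\label{l:sigma}
Suppose that $z$ has a last zero $\sigma$. Then $x(\sigma)\le\tx$ and
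\[
\operatorname{sign}z=\operatorname{sign}(x-\tx)\quad\text{on }[0,\sigma).
\]
If $x(\rho)=\tx$ for some $\rho\le\sigma$, then $x\equiv\tx$ on
$[\rho,\sigma]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:sign}, $x\le\tx$ at every zero of $z$. Suppose that
$t<\sigma$, $x(t)\le\tx$ and $z(t)>0$, and let $t_1$ be the next zero of
$z$. By (M), $x\le\tx$ on $[t,t_1]$. Then $z'=g(x)z-\psi(x)>0$ on
$(t,t_1)$, which is absurd. If $t<\sigma$, $x(t)<\tx$ and $z(t)=0$, then
$z'(t)>0$, and the excluded situation arises just after $t$. Together with
Lemma~\ref{l:sign} this proves the sign rule.

On $[\rho,\sigma]$ the stock cannot fall below $\tx$, since there $u=0$ and
$x'>0$. A maximum above $\tx$ would be interior and is ruled out by (M).
\end{proof}

It remains to find the state at time $\sigma$ and the size of the initial
jump.

\section{Construction of the switching curves}\label{s:curves}

If $\alpha\ge\delta$ and $w$ is a bounded solution of $w'=\alpha w-\beta$ on
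$[0,\infty)$, then
\begin{equation}\label{e:lin}
w(t)=\int_t^\infty\beta(s)\,e^{-\int_t^s\alpha}\,ds .
\end{equation}
For a continuous function $y:[0,\infty)\to[0,\bar x]$ we therefore define
\[
z_y(t):=\int_t^\infty\psi(y(s))\,e^{-\int_t^sg(y)}\,ds,\qquad
L(y):=\int_0^\infty e^{-\kappa t}z_y^+(t)\,dt .
\]
By dominated convergence, $z_y(t)$ and $L(y)$ are continuous under pointwise
convergence of $y$ on $(0,\infty)$. For the constant functions $0$, $\tx$,
$x^*$ the function $z_y$ equals $-c$, $0$, $r'$ respectively. Thus
$L(\tx)=0$ and $L(x^*)=r$. The adjoint variables are bounded by
Lemma~\ref{l:tau}, so
\begin{equation}\label{e:rep}
z=z_x,\qquad \la_0=L(x).
\end{equation}
By a \emph{path} we mean a locally Lipschitz function
$y:[0,\infty)\to(0,\bar x]$ with $y'\le F(y)$ a.e. The next lemma is the
only place where (V5) and (V6) enter.

\begin{lemma}\label{l:comp}
Every path satisfies $z_y\le py-c$. If $y_1\le y_2$ are distinct paths, then
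$z_{y_1}\le z_{y_2}$ and $z_{y_1}(0)<z_{y_2}(0)$. Consequently
$L(y_1)\le L(y_2)$, with strict inequality if $z_{y_2}(0)>0$.
\end{lemma}
\begin{proof}
The function $w:=py-c-z_y$ solves $w'=g(y)w-p\,(F(y)-y')$. Hence $w\ge0$ by
\eqref{e:lin}.

Next, $\psi'(\xi)=p\,(g-F')(\xi)+(p\xi-c)\,g'(\xi)$. For
$\xi<\min\{\tx,c/p\}$ the left side is positive and the last term is
negative, so $(g-F')(\xi)>0$. Since $g-F'$ is increasing, it is positive on
all of $(0,\bar x)$. Now $w:=z_{y_2}-z_{y_1}$ solves $w'=g(y_2)w-\beta$ with
\[
\beta=\int_{y_1}^{y_2}\big[\psi'(\xi)-z_{y_1}g'(\xi)\big]\,d\xi
=\int_{y_1}^{y_2}\big[p\,(g-F')(\xi)+(p\xi-c-z_{y_1})\,g'(\xi)\big]\,d\xi .
\]
The integrand is positive, because $z_{y_1}\le py_1-c\le p\xi-c$. So
$\beta\ge0$, with $\beta>0$ where $y_1<y_2$, and \eqref{e:lin} gives the
claim.
\end{proof}

We apply the lemma to full-effort paths. For $A=(a,k)\in\Omega$ let $\xi_A$
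solve
\[
\xi'=F(\xi)-ke^{-\gamma t}\xi,\qquad \xi(0)=a,
\]
and call $t\mapsto(\xi_A(t),ke^{-\gamma t})$ the \emph{orbit} of $A$. By
comparison for scalar equations, $\xi_A(t)$ increases with $a$ and decreases
with $k$. Since $(\log\xi_A)'\le f(0)-ke^{-\gamma t}$,
\begin{equation}\label{e:zero}
\xi_A(t)\to0\quad\text{as }k\to\infty,\text{ for each }t>0 .
\end{equation}

Let $a<\bar x$ and $k\ge f(a)$, and follow the orbit of $(a,k)$ backwards.
By (M) the stock increases strictly in this direction, and it reaches
$\bar x$ because the capital grows exponentially. The backward orbit is thus
the graph of a continuous increasing function $h$ on $[a,\bar x]$. Orbits do
not cross, and $K\to0$ along each of them. Hence, for $a_1\ge a$,
\begin{equation}\label{e:orbit}
\text{the orbit of $(a_1,k_1)$ meets }\{a\}\times[k,\infty)
\quad\Longleftrightarrow\quad k_1\ge h(a_1).
\end{equation}
Let $\Gamma_1$, the graph of $h_1$, be the backward orbit of $(x^*,K^*)$,
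and put
\[
\Sigma^*:=\{x^*\}\times(0,K^*],\qquad
D:=\{a<x^*\}\cup\{a\ge x^*,\ k\ge h_1(a)\}\subset\Omega .
\]
An orbit can arrive at the line $x=x^*$ from the right only with
$K\ge K^*$. So \eqref{e:orbit} and (M) show that $\xi_A>x^*$ on
$(0,\infty)$ if $A\notin D$. If $A\in D$, then by \eqref{e:orbit} and (E)
there is a last time $T_A\ge0$ with $\xi_A\le x^*$. By (M), it is the one
and only time at which the orbit lies on $\Sigma^*$. For $A\in D$ define
\[
x_A(t):=\xi_A(\min\{t,T_A\}),\qquad Z(A):=z_{x_A}(0).
\]

\begin{lemma}\label{l:Z}
\begin{itemize}
\item[(a)] The paths $x_A$, $A\in D$, are distinct. For each $t$, the value
 $x_A(t)$ is continuous in $A$, nondecreasing in $a$ and nonincreasing in
 $k$. The function $Z$ is continuous, strictly increasing in $a$ and
 strictly decreasing in $k$.
\item[(b)] There are $K^\circ>\tK$ and a continuous, strictly increasing
 function $m:(0,K^\circ]\to(0,\tx]$ with $m(K^\circ)=\tx$ such that
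 \[
 \Sigma_0:=\{A\mid a\le\tx,\ Z(A)=0\}=\{(m(k),k)\mid 0<k\le K^\circ\}.
 \]
\end{itemize}
\end{lemma}
\begin{proof}
Ad (a): The point $A$ is recovered from $x_A(0)=a$ and $x_A'(0)=F(a)-ka$.
Let $B=(b,l)\in D$ with $a\le b$ and $k\ge l$. Then $\xi_A\le\xi_B$, so
$\xi_A(T_B)\le x^*$ and $T_A\ge T_B$. By (M), $x_A\le x^*=x_B$ after $T_B$.
Hence $x_A\le x_B$ throughout. Being monotone, $T_A$ is locally bounded on
$D$. If $A_n\to A$ in $D$, every limit point of $T_{A_n}$ is a time at which
the orbit of $A$ lies on $\Sigma^*$, so it equals $T_A$. This gives
continuity. The strict monotonicity of $Z$ follows from Lemma~\ref{l:comp}.

Ad (b): By (M), the path $x_{(\tx,\tK)}$ lies above the constant $\tx$, so
$Z(\tx,\tK)>0$. Since $x_A\le\xi_A$, \eqref{e:zero} gives
$Z(\tx,k)\to-c$ as $k\to\infty$. Thus $Z(\tx,\cdot)$ has exactly one zero
$K^\circ$, and $K^\circ>\tK$. For $k>K^\circ$ we have $Z(\cdot,k)<0$ on
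$(0,\tx]$. For $k\le K^\circ$ we have $Z(\tx,k)\ge0$, while
$Z(a,k)\le pa-c<0$ for small $a$. So there is exactly one zero
$m(k)\in(0,\tx]$, and by (a) it is continuous and strictly increasing
in $k$.
\end{proof}

Set $m(k):=\tx$ for $k>K^\circ$; then $Z\le0$ on $\{a\le m(k)\}$. Put
$A^\circ:=(\tx,K^\circ)$. Let $\Gamma_3$, the graph of $h_3$, be the
backward orbit of $A^\circ$, and define
\[
\tS:=\{\tx\}\times[K^\circ,\infty),\qquad
N:=\{a\le m(k)\}\cup\{a\ge\tx,\ k\ge h_3(a)\}.
\]
Since $h_3(x^*)>K^\circ>K^*$, we have $h_3>h_1$ on $[x^*,\bar x]$, and so
$N\subset D$.

To each $A\in D$ with $a\ge\tx$ we attach a path $y_A$. If $k\le h_3(a)$,
let $y_A:=x_A$. If $k\ge h_3(a)$, the orbit of $A$ meets $\tS$ at a time
$\rho_A\le\sigma_A:=\gamma^{-1}\log(k/K^\circ)$, and we let
\[
y_A:=\xi_A\ \text{ on }[0,\rho_A],\qquad
y_A:=\tx\ \text{ on }[\rho_A,\sigma_A],\qquad
y_A:=x_{A^\circ}(\cdot-\sigma_A)\ \text{ on }[\sigma_A,\infty).
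\]
On $\Gamma_3$ we have $\rho_A=\sigma_A$, and the two definitions agree.

\begin{lemma}\label{l:N}
Let $A:=(x_0,K_{0,+})$.
\begin{itemize}
\item[(a)] If $A\notin N$, then $z>0$ everywhere, $A\in D$ and $x=x_A$.
\item[(b)] If $A\in N$, then $z$ has a last zero $\sigma$, and
 $(x(\sigma),K(\sigma))\in\Sigma_0$.
\item[(c)] If $x_0\ge\tx$, then $x=y_A$; in case (b), $\sigma=\sigma_A$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $z>0$ on $(t,\infty)$, and let $B:=(x(t),K(t))$. By
Lemma~\ref{l:tau}, either $B=(x^*,K^*)$ and $t\ge\tau$, or the state follows
the orbit of $B$ until that orbit meets $\Sigma^*$ at the time $\tau>t$. In
both cases
\begin{equation}\label{e:tail}
B\in D,\qquad x(t+\cdot)=x_B,\qquad z(t)=Z(B).
\end{equation}

If $z$ has no zero, then \eqref{e:tail} holds for all $t$. Thus $x=x_A$, and
the trajectory avoids the set $\{a\le m(k)\}$, which contains $\tS$. By
\eqref{e:orbit}, $A\notin N$.

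If $z$ has a last zero $\sigma$, then \eqref{e:tail} and $x(\sigma)\le\tx$
give $(x(\sigma),K(\sigma))\in\Sigma_0$. We now use Lemma~\ref{l:sigma}. For
$x_0<\tx$ the stock is nondecreasing on $[0,\sigma]$, so
$x_0\le m(K(\sigma))\le m(K_{0,+})$. For $x_0\ge\tx$ the state follows the
orbit of $A$ to the line $x=\tx$ and descends along this line until time
$\sigma$, when it is at $A^\circ$. So the orbit meets $\tS$, and we get
$K_{0,+}\ge h_3(x_0)$, $\sigma=\sigma_A$ and $x=y_A$. In both cases
$A\in N$.
\end{proof}

\begin{lemma}\label{l:jump}
On $\{a\ge x^*,\ k\ge h_1(a)\}$ the function $\Lambda(A):=L(y_A)$ is
continuous and strictly decreasing in $k$. For each $a\in[x^*,\bar x]$ the
equation $\Lambda(a,k)=r$ has exactly one solution $k=h_s(a)$. The function
$h_s$ is continuous, and $h_s(x^*)=K^*$.
\end{lemma}
\begin{proof}
Let first $k\ge h_3(a)$, and consider the path
$v_A(t):=\xi_A(\min\{t,\rho_A\})\ge\tx$. On $[0,\sigma_A]$ the functions
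$z_{y_A}$ and $z_{v_A}$ solve the same equation, and both vanish at
$\sigma_A$, so they coincide there. Afterwards $z_{v_A}=0$. Hence
\[
\Lambda(A)=L(v_A)+(K^\circ/k)^{\kappa/\gamma}\,L(x_{A^\circ}).
\]
Here $L(x_{A^\circ})>0$, since $z_{x_{A^\circ}}$ eventually equals $r'$. The
path $v_A$ is nonincreasing in $k$. It is continuous in $A$, because
$K^\circ>\tK$ implies $\xi_A'(\rho_A)<0$. By \eqref{e:zero} it tends to
$\tx$ on $(0,\infty)$ as $k\to\infty$. So for $k\ge h_3(a)$ the function
$\Lambda$ is continuous and, by Lemma~\ref{l:comp}, decreases strictly to
$0$ as $k$ grows.

For $h_1(a)\le k\le h_3(a)$ we have $\Lambda(A)=L(x_A)$. Here $Z(A)>0$,
because $Z$ decreases in $k$ and $Z(A)=z_{v_A}(0)>0$ when $k=h_3(a)$. By
Lemmas~\ref{l:comp} and~\ref{l:Z}(a), $\Lambda$ is continuous and strictly
decreasing in $k$ on this part as well.

On $\Gamma_1$ we have $x_A\ge x^*$, so $\Lambda\ge L(x^*)=r$, with equality
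at $(x^*,K^*)$. Therefore $h_s(a)$ exists and is unique. Its continuity
follows from the continuity and strict monotonicity of $\Lambda$.
\end{proof}

The \emph{jump curve} $\Sigma_s$ is the graph of $h_s$. Finally, let
$\Gamma_4$ be the solution curve of $x'=F(x)$, $K'=-\gamma K$ that ends at
$A^\circ$. It is the graph of a decreasing function
$h_4:(0,\tx]\to[K^\circ,\infty)$.

\begin{rem}\rm
These are the curves of \cite{BL}. There the state and adjoint equations are
integrated backwards from $\Sigma^*$ with $z=r'$ and $\la=r$, passing along
$\tS$ for the points above $\Gamma_3$. These solutions are our paths $x_A$
and $y_A$ in reversed time. The curve $\Sigma_0$ marks where $z$ reaches
$0$, and $\Sigma_s$ marks where $\la$ returns to $r$. Our $K^\circ$ is
written there as $K$ with a double tilde. We reserve the name $\tS$ for the
part of the line $x=\tx$ that separates the regions (R4) and (R5) below.
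\hspace*{\fill}$\square$
\end{rem}

\section{Optimal trajectories}\label{s:opt}

Let $W:=\{a<x^*\}\cup\{a\ge x^*,\ k>h_s(a)\}$. The curves divide $\Omega$
into five regions:
\begin{description}
\item[(R1)] $\{a>x^*,\ k<h_s(a)\}$, to the right of $\Sigma^*$ and below
 $\Sigma_s$;
\item[(R2)] $W\setminus N$, between $\Sigma_0\cup\Gamma_3$ and
 $\Sigma^*\cup\Sigma_s$;
\item[(R3)] $\{a<m(k),\ k<h_4(a)\}$, to the left of $\Sigma_0$ and below
 $\Gamma_4$;
\item[(R4)] $\{a<\tx,\ k>h_4(a)\}$, to the left of $\tS$ and above
 $\Gamma_4$;
\item[(R5)] $W\cap\{a>\tx,\ k>h_3(a)\}$, to the right of $\tS$ and above
 $\Gamma_3$ and $\Sigma_s$.
\end{description}
If $\Sigma_s$ and $\Gamma_3$ are disjoint, as in \cite[Theorem~27]{BL}, then
$h_s<h_3$ on $[x^*,\bar x]$, because this holds at $x^*$. The last
alternative in (a) below is then void, and the statement is that theorem.

\begin{theorem}\label{t:main}
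Assume (V1)--(V6), and let $(x,K,u,\mu)$ be an optimal process from
$(x_0,K_0)\in\Omega$ with adjoint variables $z,\la$.
\begin{itemize}
\item[(a)] If $(x_0,K_0)\in$ (R1), then $z_0>r'$, $\la_0=r$ and
 $(x_0,K_{0,+})\in\Sigma_s$. If $h_s(x_0)\le h_3(x_0)$, the state reaches
 $\Sigma^*$ at a time $t_1>0$, with $u\equiv1$ and $\mu\equiv0$ on
 $(0,t_1)$. If $h_s(x_0)>h_3(x_0)$, the same holds with $\tS$ in place of
 $\Sigma^*$.
\item[(b)] If $(x_0,K_0)\in$ (R2), then $z_0>0$, $\la_0<r$, and the state
 reaches $\Sigma^*$ at a time $t_1>0$, with $u\equiv1$ and $\mu\equiv0$ on
 $[0,t_1)$.
\item[(c)] If $(x_0,K_0)\in$ (R3), then $z_0<0$, $\la_0<r$, and the state
 reaches $\Sigma_0$ at a time $t_1>0$, with $u\equiv0$ and $\mu\equiv0$ on
 $[0,t_1)$.
\item[(d)] If $(x_0,K_0)\in$ (R4), then $z_0<0$, $\la_0<r$, and the state
 reaches $\tS$ at a time $t_1>0$, with $u\equiv0$ and $\mu\equiv0$ on
 $[0,t_1)$.
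\item[(e)] If $(x_0,K_0)\in$ (R5), then $z_0>0$, $\la_0<r$, and the state
 reaches $\tS$ at a time $t_1>0$, with $u\equiv1$ and $\mu\equiv0$ on
 $[0,t_1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $A:=(x_0,K_{0,+})$. We first determine the initial jump. If $x_0<x^*$,
then $x\le x^*$ by Lemma~\ref{l:tau}, and Lemma~\ref{l:comp} gives
$\la_0=L(x)<L(x^*)=r$. If $x_0\ge x^*$, then $\la_0=\Lambda(A)$ by
\eqref{e:rep} and Lemma~\ref{l:N}(c). By \eqref{e:R}, $\Lambda(A)\le r$,
with equality if $K_{0,+}>K_0$. Lemma~\ref{l:jump} now yields
\begin{equation}\label{e:jump}
K_{0,+}=\max\{K_0,h_s(x_0)\}\qquad(x_0\ge x^*).
\end{equation}
Thus $\la_0<r$ and $A=(x_0,K_0)$ for initial states in $W$, which contains
(R2)--(R5). For all other initial states $\la_0=r$ and $A\in\Sigma_s$.
Recall also that $\mu=0$ on $(0,\tau)$, and that $\tau>0$ unless
$A=(x^*,K^*)$.

Ad (a): From $\la_0=r$ and $\la\le r$ we get $\la'(0)\le0$, that is,
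$z_0\ge r'$. Equality is excluded by \eqref{e:second}, since
$\psi_*(x_0)>0$. If $h_s(x_0)\le h_3(x_0)$, then by Lemmas~\ref{l:sign}
and~\ref{l:N} the function $z$ is positive except at one time at most, and
we take $t_1=\tau$. Otherwise the argument for (e) applies to $A$.

Ad (b): By Lemma~\ref{l:N}(a), $z>0$ everywhere. Take $t_1=\tau$.

Ad (c), (d): Here $A\in N\setminus\Sigma_0$, so $\sigma>0$ by
Lemma~\ref{l:N}(b). Let $t_1$ be the first time in $(0,\sigma]$ with
$x=\tx$, or $t_1=\sigma$ if there is none. By Lemma~\ref{l:sigma}, $z<0$ and
$u=0$ on $[0,t_1)$, and the state at $t_1$ lies on $\Sigma_0\cup\tS$. While
$u=0$ the trajectory stays strictly on one side of $\Gamma_4$. Apart from
$A^\circ\in\Gamma_4$, the curve $\Sigma_0$ lies below $\Gamma_4$ and $\tS$
lies above it. Both claims follow.

Ad (e): By Lemma~\ref{l:N}(c), the state reaches $\tS$ at the time
$t_1=\rho_A\in(0,\sigma]$. Before that time $x>\tx$, so $z>0$ by
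Lemma~\ref{l:sign}.
\end{proof}

The initial states on the separating curves, which are the subject of
\cite[Theorems~28 and~29]{BL}, need no new argument.

\begin{theorem}\label{t:curves}
Under the assumptions of Theorem~\ref{t:main} the following hold.
\begin{itemize}
\item[(a)] If $(x_0,K_0)\in\Sigma^*$, then $z_0=r'$, $\la_0=r$,
 $K_{0,+}=K^*$, and $u\equiv1$, $\mu=\gamma K^*dt$ on $(0,\infty)$.
\item[(b)] If $(x_0,K_0)\in\Sigma_0$, then $z_0=0$, $\la_0<r$, and the state
 reaches $\Sigma^*$ with $u\equiv1$ and without investment.
\item[(c)] If $(x_0,K_0)\in\tS$, then $z_0=0$, $\la_0<r$, and the state
 moves along $\tS$ to $A^\circ$ with $u=\tK/K$ and without investment. It
 then continues as in (b).
\item[(d)] Parts (a), (d) and (e) of Theorem~\ref{t:main} remain true on
 $\Sigma_s\setminus\{(x^*,K^*)\}$, $\Gamma_4\setminus\{A^\circ\}$ and
 $(\Gamma_3\cap W)\setminus\{A^\circ\}$ respectively.
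\end{itemize}
\end{theorem}
\begin{proof}
The claims about $\la_0$ were shown in the previous proof. In (a),
\eqref{e:jump} and Lemma~\ref{l:N} give $x\equiv x^*$, hence $z\equiv r'$,
$u\equiv1$ and $K\equiv K^*$. In (b) we must have $\sigma=0$: on
$[0,\sigma]$ the stock does not decrease and the capital decreases strictly,
so the state cannot return to $\Sigma_0$. Part (c) follows from
Lemmas~\ref{l:sigma} and~\ref{l:N}(c). For (d) the previous proof applies; a
trajectory that starts on $\Gamma_4$ stays on it and arrives at $A^\circ$.
\end{proof}

\section{Appendix: existence of adjoint variables}

In \cite{BL} the conditions \eqref{e:adj} and \eqref{e:R} come from a
maximum principle on finite horizons, a passage to the limit, and the
exclusion of the abnormal case. With the effort $E=uK$ as the control, one
differentiation is enough.

\begin{theorem}
Assume (V1)--(V6). Every optimal process from $(x_0,K_0)\in\Omega$ has the
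adjoint variables $z:=z_x$ and
$\la(t):=\int_t^\infty e^{-\kappa(s-t)}z^+(s)\,ds$.
\end{theorem}
\begin{proof}
Substituting $Ex=F(x)-x'$ and integrating by parts, we get
\[
J=r\int e^{-\delta t}\mu(dt)
 +\int_0^\infty e^{-\delta t}\big[cE+p(\delta x-F(x))\big]\,dt-px_0 .
\]
The capital
$K(t)=K_0e^{-\gamma t}+\int_{[0,t]}e^{-\gamma(t-s)}\mu(ds)$ is affine in
$\mu$. So the pairs $(E,\mu)$ with $0\le E\le K$ and $J<\infty$ form a
convex set, and $e^{-\delta t}K$ is integrable for each of them. Let
$(E,\mu)$ be the optimal pair and $(E_1,\mu_1)$ another one, with capital
$K_1$. Put $\Delta:=E_1-E$, and let $x_\eps$ be the stock under the effort
$E+\eps\Delta$, $0<\eps\le1$.

Since $\xi f'(\xi)=\delta-g(\xi)$, the function
$v_\eps:=\eps^{-1}\log(x_\eps/x)$ solves $v_\eps'=-b_\eps v_\eps-\Delta$,
$v_\eps(0)=0$, where $b_\eps\ge0$ is a mean value of $g-\delta$ between $x$
and $x_\eps$. Hence $|v_\eps(t)|\le\int_0^t|\Delta|$, a bound that is
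integrable against $e^{-\delta t}$. As $\eps\downarrow0$ we get
$x_\eps\to x$ and $v_\eps\to v$, where
\[
e^{-\delta t}v(t)=-\int_0^te^{-\delta s}\Delta(s)\,e^{-\int_s^tg(x)}\,ds .
\]
Now use dominated convergence, the identity $px(\delta-F')=\psi+cg$, the
identity $\int_s^\infty g(x)\,e^{-\int_s^tg(x)}dt=1$ and Fubini's theorem:
\begin{align*}
0\le\frac{dJ}{d\eps}\Big|_{\eps=0+}
&=r\int e^{-\delta t}(\mu_1-\mu)(dt)
 +\int_0^\infty e^{-\delta t}\big[c\Delta+(\psi+cg)(x)\,v\big]\,dt\\
&=r\int e^{-\delta t}(\mu_1-\mu)(dt)
 -\int_0^\infty e^{-\delta t}z\,(E_1-E)\,dt .
\end{align*}
Choose $E_1=K_1$ where $z>0$ and $E_1=0$ elsewhere. For $\mu_1=\mu$ the
inequality forces $zE=z^+K$ a.e., which gives \eqref{e:adj}. For general
$\mu_1$ it then becomes, again by Fubini's theorem,
\[
\int e^{-\delta t}(r-\la)\,(\mu_1-\mu)(dt)\ge0 .
\]
Adding a point mass to $\mu$ shows that $\la\le r$. Taking $\mu_1=0$ then
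shows that $\la=r$ holds $\mu$-a.e.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Ar} K.~J. Arrow, \emph{Optimal capital policy with irreversible
 investment}, Technical Report 146, Institute for Mathematical Studies in
 the Social Sciences, Stanford University, 1966.
\bibitem{AK} S.~M. Aseev and A.~V. Kryazhimskii, \emph{The Pontryagin
 maximum principle and optimal economic growth problems}, Proc. Steklov
 Inst. Math. 257 (2007), 1--255.
\bibitem{BL} J. Baumeister and A. Leit\~ao, \emph{Optimal exploitation of
 renewable resource stocks: Necessary conditions}, arXiv:2012.00609.
\bibitem{CCM} C.~W. Clark, F.~H. Clarke and G.~R. Munro, \emph{The optimal
 exploitation of renewable resource stocks: Problems of irreversible
 investment}, Econometrica 47 (1979), 25--47.
\bibitem{Fe} G. Ferrari, \emph{On an integral equation for the free-boundary
 of stochastic, irreversible investment problems}, Ann. Appl. Probab. 25
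 (2015), 150--176.
\bibitem{RS} F. Riedel and X. Su, \emph{On irreversible investment}, Finance
 Stoch. 15 (2011), 607--633.
\bibitem{SS} M. Spence and D. Starrett, \emph{Most rapid approach paths in
 accumulation problems}, Internat. Econom. Rev. 16 (1975), 388--403.
\end{thebibliography}

\end{document}
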